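\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathcal E}
\newcommand{\X}{\mathcal X}
\newcommand{\SRF}{\mathrm{SRF}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Amplitude Thresholds for Sparse Recovery\\ Based on the Error Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Lou, Qin and Yan characterized exact recovery by the error function (ERF) penalty through a generalized null space property. That property does not depend on the parameter $\sigma$ of the penalty and is essentially no weaker than the condition for $L_1$. We extend it to a necessary and sufficient condition for signals whose nonzero entries have modulus at least $\rho\sigma$. For large $\rho$, its version of order $s$ holds for every matrix for which $L_0$ minimization succeeds. We then determine the critical value $\rho^*(S)$ for super-resolution. For each support $S$ with density below one spike per Rayleigh length, $1+\rho^*(S)$ is comparable to $\kappa(S)^2$, where $\kappa(S)$ is the largest product of the inverse distances from a spike to its neighbors. No sign condition or minimum separation is required. The constants do not depend on the grid, the cutoff frequency or the number of spikes, and the density limit is optimal. For the unconstrained ERF model we obtain an error bound with the optimal power of the super-resolution factor.
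\end{abstract}

\section{Introduction}\label{sec:intro}

Nonconvex penalties are most attractive when the sensing matrix is coherent and $L_1$ minimization breaks down. Guo, Lou, Qin and Yan \cite{GLQY} introduced the ERF penalty
\[
J_\sigma(z)=\sigma\sum_j\Phi(|z_j|/\sigma),\qquad \Phi(t)=\int_0^te^{-\tau^2}d\tau,
\]
and proposed to recover a sparse vector $x$ by solving
\begin{equation}\label{eq:con}
\min_z J_\sigma(z)\quad\text{s.t.}\quad Az=Ax.
\end{equation}
Their recovery guarantee \cite[Theorems 2 and 3]{GLQY} says that all vectors supported in $S$ are recovered if and only if $J_\sigma(v_S)<J_\sigma(v_{S^c})$ for every nonzero $v\in\ker A$. This is the generalized null space property (gNSP); see also \cite{TW,Zhou}.

Since $\ker A$ is invariant under scaling, gNSP does not depend on $\sigma$, and letting $v\to0$ shows that it implies $\|v_S\|_1\le\|v_{S^c}\|_1$. This limitation of penalties with finite slope at zero is known \cite{CG}. In particular, gNSP cannot explain the advantage of ERF over $L_1$ in the super-resolution experiments of \cite{GLQY}, and it gives no rule for choosing $\sigma$.

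Some guarantees do involve the scale of the penalty. Woodworth and Chartrand \cite{WC} proved exact recovery for related penalties with parameters depending on the data. Zhou \cite{Zhou} proved convergence of ERF minimizers as $\sigma\to0$ under a spherical section property. Carlsson, Gerosa and Olsson \cite{CGO} used lower restricted isometry constants. The last two conditions deteriorate for low-pass data as the grid is refined. Nonconvex super-resolution was also studied in \cite{LYX}.

With frequency cutoff $f_c$, $L_1$ minimization recovers spikes separated by $2/f_c$ \cite{CF}. The best constant we know is $1.26$, for $f_c\ge10^3$ \cite{FG}, and the method fails for close spikes of opposite sign \cite{DP}. For nonnegative signals, Morgenshtern and Cand\`es \cite{MC} allow clusters of $\ell$ spikes, with noise amplification $\SRF^{2\ell}$, where $\SRF$ is the super-resolution factor. Work beginning with Donoho \cite{Don} identified $2\ell-1$ as the minimax exponent \cite{DN,LL,BGY}, and Liu and Zhang \cite{LZ} found the exponent $2\ell-2$ for detecting the number of spikes. These minimax bounds control the sparsity or the clustering of both signals being compared. A competitor in \eqref{eq:con} need not be sparse, and its large entries may accumulate anywhere.

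This paper makes three contributions.
\begin{enumerate}
\item[(a)] For any matrix, we characterize recovery of the signals whose nonzero entries have modulus at least $\rho\sigma$ (Theorem~\ref{thm:iff}). The guarantee of \cite{GLQY} is the case $\rho=0$. Some finite $\rho$ works for all supports of size $s$ exactly when any $2s$ columns are independent (Theorem~\ref{thm:spark}).
\item[(b)] Our main result, Theorem~\ref{thm:main}, determines the critical ratio $\rho$ for low-pass data up to constants, support by support and up to the optimal density. For example, at separation $(1+\eps)/f_c$ it suffices to take $\sigma$ to be a fraction of the smallest amplitude that depends only on $\eps$.
\item[(c)] For signed or complex signals with any number of clusters of at most $\ell$ spikes, the unconstrained ERF model amplifies small noise by $O(\SRF^{2\ell-1})$ (Theorem~\ref{thm:noise}).
\end{enumerate}
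As in \cite[Theorems 2 and 3]{GLQY}, the statements concern global minimizers. Noiseless low-pass data can of course be inverted by Prony's method; the question in (b) is when the ERF model succeeds.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:nsp} treats general matrices, Section~\ref{sec:sr} treats super-resolution, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Vectors are real or complex and finitely supported; the index set may be infinite. We write $v_S$ for the restriction of $v$ to $S$, and put $J=J_1$ and $c=\Phi(\infty)=\sqrt\pi/2$. For $\rho\ge0$, let $\X(S,\rho)$ be the set of vectors supported in $S$ whose nonzero entries have modulus at least $\rho\sigma$. Because $J_\sigma(z)=\sigma J(z/\sigma)$, \emph{we take $\sigma=1$ in all proofs}.

\subsection{Super-resolution model}

Let $f_c\ge1$ be an integer, $\Lambda=f_c+1$ and $\T=\R/\Lambda\mathbb Z$. The unit of length is thus essentially the Rayleigh length. A signal is a finitely supported function $x:\T\to\mathbb C$, and its data are
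\begin{equation}\label{eq:data}
\hat x(k)=\sum_{t\in\T}x(t)e^{-2\pi ikt/\Lambda},\qquad |k|\le f_c.
\end{equation}
We put $\nu(x)=(\sum_{|k|\le f_c}|\hat x(k)|^2)^{1/2}$. The discrete model of \cite{GLQY} is the restriction to a grid of $N\ge\Lambda$ equispaced points, with sensing matrix $\mathcal Fx=\hat x/\sqrt N$. The grid spacing is $1/\SRF$, where $\SRF=N/\Lambda$. Sets and functions on $\T$ are identified with their periodic lifts to $\R$. Total cardinalities and norms refer to one period.

\begin{definition}
Let $0<\eps<1$ and $R\ge1$. A nonempty set $S\subset\T$ is \emph{$(\eps,R)$-regular} if every interval $I\subset\R$ contains at most $(1-\eps)|I|+R$ of its points. A \emph{cluster} is a maximal run of points of $S$ with consecutive gaps less than $1$. For any finite nonempty $S\subset\T$, put
\[
\kappa(S)=\max_{t\in S}\prod_{t'\in S,\ 0<|t'-t|<1}\frac1{|t-t'|}\ \ge1 .
\]
\end{definition}

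Regularity is a density condition of the kind used in \cite{Don,MC}. A regular set has $|S|\le(1-\eps)\Lambda$, so $|S|\le f_c$. A cluster of $k$ points satisfies $k\le(1-\eps)k+R$, so $k\le\ell_0:=R/\eps$. Distinct points of $S$ are at least $1/\kappa(S)$ apart. If $S$ lies on the grid and its clusters have at most $\ell$ points, then $\kappa(S)\le\SRF^{\ell-1}$.

\subsection{Band-limited functions}

Let $\E_\theta$ be the space of entire functions of exponential type at most $2\pi\theta$ that are bounded on $\R$, with the supremum norm on $\R$. We use the following classical facts \cite{Boas}. For $F\in\E_\theta$,
\[
|F(z)|\le\|F\|_\infty e^{2\pi\theta|\operatorname{Im}z|},\qquad \|F'\|_\infty\le2\pi\theta\|F\|_\infty\quad\text{(Bernstein's inequality)}.
\]
If also $F(u)=O(u^{-2})$ on $\R$, then the Fourier transform of $F$ vanishes outside $(-\theta,\theta)$. The periodization $\sum_jF(u+j\Lambda)$ is then a trigonometric polynomial with frequencies $k/\Lambda\in(-\theta,\theta)$.

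Ingham's inequality \cite{Ing} states that if real numbers $\gamma_j$ are at least $d$ apart and $2\theta d>1$, then
\[
\int_{-\theta}^\theta\Big|\sum_ja_je^{2\pi i\gamma_j\tau}\Big|^2d\tau\ge A(\theta,d)\sum_j|a_j|^2,\qquad A(\theta,d)>0 .
\]
Hence these exponentials have a biorthogonal system in $L^2(-\theta,\theta)$ with norms at most $A(\theta,d)^{-1/2}$. Taking Fourier transforms gives, for each $j$, a function in $\E_\theta$ of norm at most $(2\theta/A(\theta,d))^{1/2}$ that equals $1$ at $\gamma_j$ and $0$ at the other $\gamma_i$.

\section{Proposed null space property}\label{sec:nsp}

The largest saving that a perturbation of size $t$ can produce on an entry of size at least $\rho$ will turn out to be
\[
g_\rho(t)=\Phi(\max\{t,\rho\})-\Phi\big((\rho-t)_+\big),\qquad t\ge0 .
\]

\subsection{Properties}

The function $\Phi$ is increasing, concave and subadditive, with $\Phi(t)\le t$ and $\Phi(1)>0.74$. We have $g_0=\Phi$, and for $\rho,t>0$,
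\begin{equation}\label{eq:g}
0\le g_\rho(t)\le\min\Big\{\Phi(t),\frac{ct}{\rho}\Big\},\qquad
g_\rho(t)\le te^{-\rho^2/4}\ \text{ if }t\le\frac\rho2,\qquad
c-\Phi(t)\le\frac{e^{-t^2}}t .
\end{equation}
The first bound is immediate for $t\ge\rho$. For $t<\rho$ it follows from subadditivity and from $\Phi(\rho-t)\ge(1-t/\rho)\Phi(\rho)$. The other two follow from $\Phi'(t)=e^{-t^2}$.

\subsection{Exact recovery guarantee}

\begin{theorem}\label{thm:iff}
Let $A$ be a linear map, $S$ a finite set and $\rho\ge0$. Every $x\in\X(S,\rho)$ is the unique solution of \eqref{eq:con} if and only if
\begin{equation}\label{eq:nsp}
\sum_{j\in S}g_\rho(|v_j|)<J(v_{S^c})\qquad\text{for all }v\in\ker A\setminus\{0\}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $v$. Among scalars $x_j$ of modulus $a$, the maximum of $\Phi(|x_j|)-\Phi(|x_j+v_j|)$ is $\Phi(a)-\Phi(|a-|v_j||)$. This is increasing in $a$ for $a\le|v_j|$, and nonincreasing for $a\ge|v_j|$ by concavity. Its maximum over $a\in\{0\}\cup[\rho,\infty)$ is therefore $g_\rho(|v_j|)$. Summing over $j$ gives
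\begin{equation}\label{eq:min}
\min_{x\in\X(S,\rho)}\big[J(x+v)-J(x)\big]=J(v_{S^c})-\sum_{j\in S}g_\rho(|v_j|).
\end{equation}
The minimum is attained, so both implications follow.
\end{proof}

As $\rho$ grows, \eqref{eq:nsp} relaxes from gNSP to the condition for $L_0$ recovery.

\begin{theorem}\label{thm:spark}
Let $A$ be a matrix with at least $2s$ columns. There is a finite $\rho$ for which \eqref{eq:nsp} holds for all $|S|\le s$ if and only if any $2s$ columns of $A$ are independent. In that case one can take $\rho=2K\sqrt{\log(2s+2)}$, where $K\ge1$ is any constant such that $\|v_S\|_1\le K\|v_{(S\cup T)^c}\|_1$ for all $v\in\ker A$ and $|S|,|T|\le s$.
\end{theorem}

\begin{proof}
Suppose that a nonzero $v\in\ker A$ is $2s$-sparse. Scale it so that its nonzero entries exceed $\rho$ in modulus. Then \eqref{eq:nsp} fails for the set $S$ of its $s$ largest entries.

If there is no such $v$, a finite $K$ exists by compactness. Put $M=\sqrt{\log(2s+2)}>1$. For a nonzero $v\in\ker A$, let $T=\{j\notin S:|v_j|>M\}$. If $|T|>s$, then \eqref{eq:g} gives $J(v_{S^c})\ge(s+1)c-\frac12>sc$, which implies \eqref{eq:nsp}. Otherwise $r=\|v_{(S\cup T)^c}\|_1$ is positive, and
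\[
\sum_{j\in S}g_\rho(|v_j|)\le\frac{cKr}\rho=\frac{cr}{2M}<\frac{\Phi(M)}Mr\le J(v_{S^c}).\qedhere
\]
\end{proof}

For the matrix $\mathcal F$, the constant $K$ is unbounded as the grid is refined. The next section obtains the correct size of $\rho$ by a local argument.

\section{Super-resolution}\label{sec:sr}

Fix $\eps$ and $R$. The letter $C$ denotes constants that depend only on these two numbers, unless stated otherwise. Fix also a Schwartz function $w\in\E_{\eps/8}$ with $w(0)=1$.

\subsection{Interpolation}

The first lemma splits a set into separated classes and multiplies their interpolants. We borrow this device from \cite{MC}; see also \cite{Don}.

\begin{lemma}\label{lem:card}
Suppose that $\Gamma\subset\R$ has at most $(2-\eps)|I|+R'$ points in each interval $I$, and that $y\in\Gamma$ is at distance at least $1/10$ from the rest of $\Gamma$. Then some $L_y\in\E_{1-\eps/8}$ equals $1$ at $y$, vanishes on $\Gamma\setminus\{y\}$, and satisfies $|L_y(u)|\le C(1+|u-y|)^{-2}$ on $\R$, with $C=C(\eps,R')$.
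\end{lemma}

\begin{proof}
For an integer $q>R'$, put $d=(q-R')/(2-\eps)$ and $\theta=(1-\eps/4)/q$. Fix $q$ so large that $2\theta d>1$. List $\Gamma$ in increasing order and split it into $q$ classes by the index modulo $q$. The gaps in each class are at least $d$. In each class, replace the points at distance less than $d$ from $y$, if any, by the single point $y$; if there are none, add $y$. Ingham's inequality gives a function in $\E_\theta$ of norm at most $C$ that is $1$ at $y$ and $0$ on the rest of the modified class.

The product of these $q$ functions lies in $\E_{1-\eps/4}$ and vanishes at all $\gamma\in\Gamma$ with $|\gamma-y|\ge d$. Multiply it by $w(u-y)$ and by the at most $2q$ factors $(u-\gamma)/(y-\gamma)$ with $\gamma\in\Gamma$ and $0<|\gamma-y|<d$.
\end{proof}

\begin{lemma}\label{lem:div}
Let $F\in\E_\theta$ with $\theta\le1$ and $\|F\|_\infty\le C_1$. Let $y,t$ be real, with $F(y)=1$ and $|t-y|\le C_1$. Then some $G\in\E_\theta$ equals $1$ at $t$, vanishes at every zero of $F$ at distance at least $1/4$ from $t$, and has norm bounded in terms of $C_1$ only.
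\end{lemma}

\begin{proof}
Take $t=0$. Let $z_1,\dots,z_j$ be the zeros of $F$ in the disc $|z|<1/4$, with multiplicity, and put $\tilde F=F/\prod_i(z-z_i)$. We have $|\tilde F|\le|F|$ for $|z|\ge2$. By the maximum principle, $\tilde F\in\E_\theta$ and $\|\tilde F\|_\infty\le C_1e^{4\pi}$. It suffices to bound $|\tilde F(0)|$ from below, for then $G=\tilde F/\tilde F(0)$ works.

Suppose that $\tilde F_n(0)\to0$ along a sequence of admissible pairs $(F_n,y_n)$. By Montel's theorem we may assume that $y_n\to y$ and that $F_n\to F_*$ and $\tilde F_n\to\tilde F_*$ locally uniformly. Since $F_*(y)=1$, Hurwitz's theorem shows that the number of removed zeros is bounded. Hence $|\tilde F_n(y_n)|$ is bounded below and $\tilde F_*\not\equiv0$. The functions $\tilde F_n$ have no zeros in the disc, so Hurwitz's theorem gives $\tilde F_*(0)\ne0$, a contradiction.
\end{proof}

\subsection{A null space inequality}

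Fix $M=M(\eps,R)\ge1$ so large that
\begin{equation}\label{eq:M}
(1+\ell_0)e^{-M^2}\le\eps c/4,\qquad 32M\ell_0\le e^{M^2/2}.
\end{equation}
Let $S$ be $(\eps,R)$-regular and write $\kappa=\kappa(S)$. To each cluster $Q$ attach the interval $U_Q=(\min Q-\frac14,\max Q+\frac14)$. These intervals are shorter than $\ell_0$ and at least $1/2$ apart. Given a signal $v$, put
\[
B=\{y\notin S:|v(y)|>M\},\qquad B_Q=B\cap U_Q,\qquad D=\sum_{y\notin S\cup B}|v(y)| .
\]
Choose $\min\{|Q|,|B_Q|\}$ points from each $B_Q$. Let $B_0\subset\T$ be the set of chosen points and let $B_1=B\setminus B_0$.

\begin{proposition}\label{prop:key}
There is $C_*=C_*(\eps,R)$ such that, if $\rho\ge C_*\kappa^2$, every signal $v$ satisfies
\begin{equation}\label{eq:key}
J(v_{S^c})-\sum_{t\in S}g_\rho(|v(t)|)\ \ge\ \frac{D-\nu(v)}{4M}+\frac{\eps c}4|B_1| .
\end{equation}
\end{proposition}

We have no control over the positions of the points of $B_1$. The proof shows that each of them removes at most one test function, and that its penalty pays for that loss. Such dimension counts go back to Landau \cite{Lan}. We implement ours with the maximal volume principle \cite{GT}.

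\begin{proof}
The constant $C_*$ is chosen last, so both $\rho$ and $\rho/\kappa^2$ may be assumed large.

\emph{Step 1: blocks and auxiliary nodes.} Put $H=2(R+1)/\eps>\ell_0$. Partition $\T$ into half-open arcs, called blocks, whose endpoints lie outside all the $U_Q$. If $\Lambda\le3H$, use one block. Otherwise cut off arcs with lengths in $[H,2H]$ until at most $3H$ remains, so that all lengths lie in $[H,3H]$. In both cases each block $I$ satisfies
\begin{equation}\label{eq:block}
|B_0\cap I|\le|S\cap I|\le(1-\eps/2)\lfloor|I|\rfloor .
\end{equation}
In the first case this uses that $\Lambda$ is an integer.

In each block choose $\lfloor|I|\rfloor-|B_0\cap I|\ge1$ nodes, one at a time. Keep each node at distance at least $1/10$ from the endpoints, from $S\cup B_0$ and from the earlier nodes. This is possible because the excluded part of $I$ has length at most $2|I|/5$. Let $Y$ be the set of all nodes. The set $\Gamma=S\cup B_0\cup Y$ has at most $(2-\eps)|I'|+R+6H$ points in any interval $I'$.

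For $y\in Y$, let $\tilde L_y$ be the periodization of the function $L_y$ of Lemma~\ref{lem:card}. It belongs to $\E_{1-\eps/8}$. On $\T$ it equals $1$ at $y$ and vanishes on $\Gamma\setminus\{y\}$. Since $Y$ is separated, $\sum_{y\in Y}|\tilde L_y|\le C$ on $\R$.

\emph{Step 2: few blocks are bad.} Consider the vectors $(\tilde L_y(u))_{u\in B_1}$, $y\in Y$. Among the subfamilies that form a basis of their span, choose one whose determinant, in fixed coordinates on the span, has the largest modulus. Let $Y_0$ be its index set, so that $|Y_0|\le|B_1|$. By Cramer's rule, for each $y\in Y\setminus Y_0$ there are coefficients $|a_{yy'}|\le1$ such that
\[
F_y=\tilde L_y-\sum_{y'\in Y_0}a_{yy'}\tilde L_{y'}
\]
vanishes on $B_1$. Thus $F_y$ vanishes on $S\cup B$, while $F_y(y)=1$ and $\|F_y\|_\infty\le C$.

Call a block \emph{bad} if all its nodes lie in $Y_0$, and \emph{good} otherwise. Let $\Omega$ be the union of the bad blocks. It contains at most $|B_1|$ nodes, so \eqref{eq:block} gives
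\begin{equation}\label{eq:bad}
|S\cap\Omega|\le(1-\eps/2)\big(|B_0\cap\Omega|+|B_1|\big).
\end{equation}
For each real $t$ in a good block, Lemma~\ref{lem:div} gives $G_t\in\E_{1-\eps/8}$ with $G_t(t)=1$ and $\|G_t\|_\infty\le C$ that vanishes at all points of $S\cup B\subset\R$ at distance at least $1/4$ from $t$.

\emph{Step 3: test functions.} Let $\tilde v(u)=\Lambda^{-1}\sum_{|k|\le f_c}\hat v(k)e^{2\pi iku/\Lambda}$. Let $\omega$ be the periodic measure with density $|\tilde v|$ and with atoms $|v(y)|$ at the points $y\notin S\cup B$. Its mass on one period is at most $D+\nu(v)$. For each cluster put
\[
\delta_Q=\int_\R(1+|u-\min Q|)^{-2}\,d\omega(u).
\]
The points $\min Q$ are at least $1$ apart. Summing over the clusters of one period therefore gives
\begin{equation}\label{eq:delta}
\sum_Q\delta_Q\le4\big(D+\nu(v)\big).
\end{equation}

Let $Q\subset\R$ be a cluster in a good block. For $t\in U_Q$ and $W\subset U_Q\setminus\{t\}$ with $|W|\le2\ell_0$, define
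\[
P(u)=G_t(u)\,w(u-t)\prod_{y\in W}\frac{u-y}{t-y},\qquad K=\frac C{\prod_{y\in W}|t-y|}.
\]
For a suitable $C$ we have $K\ge1$ and $\|P'\|_\infty\le K$, and both $P(u)$ and $(u-t)P(u)$ are bounded by $K(1+|u-\min Q|)^{-2}$. Both functions lie in $\E_1$, so their periodizations involve only the frequencies $|k|\le f_c$. They are therefore annihilated by the periodic measure $v-\tilde v\,du$. Hence, with sums over the lifted set,
\begin{equation}\label{eq:test}
\Big|\sum_{y\in S\cup B}v(y)P(y)\Big|\le K\delta_Q,\qquad
\Big|\sum_{y\in S\cup B}v(y)(y-t)P(y)\Big|\le K\delta_Q .
\end{equation}
Only points at distance less than $1/4$ from $t$ contribute to these sums.

\emph{Step 4: one cluster.} Let $Q$ lie in a good block, and suppose that $k:=|B_Q|\le|Q|$. Write $\delta=\delta_Q$ and $\eta=1/(16M)$. We claim that
\begin{equation}\label{eq:local}
\sum_{t\in Q}g_\rho(|v(t)|)\le\sum_{y\in B_Q}\Phi(|v(y)|)+\eta\delta .
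\end{equation}

For $t\in Q$ and $Z\subset B_Q$, apply \eqref{eq:test} with $W=(Q\setminus\{t\})\cup Z$. If $Z=B_Q$, we get
\begin{equation}\label{eq:zero}
|v(t)|\le K\delta .
\end{equation}
If $Z=B_Q\setminus\{y\}$, put $p=|P(y)|$. Then
\[
|v(t)|\le p|v(y)|+K\delta,\qquad |y-t|\,p\,|v(y)|\le K\delta,\qquad p\le1+K|y-t| .
\]
The last two inequalities give $p(p-1)|v(y)|\le K^2\delta$. When $p>1$, the product $p(p-1)$ exceeds both $p-1$ and $(p-1)^2$. So in all cases
\begin{equation}\label{eq:one}
|v(t)|\le|v(y)|+K\delta+\min\big\{K^2\delta,\ K\sqrt{|v(y)|\delta}\big\}.
\end{equation}

Next we show that for each $Z\subset B_Q$,
\begin{equation}\label{eq:count}
K\le C\kappa^2\quad\text{for at least $|Q|-|Z|$ points }t\in Q.
\end{equation}
Go through the points $y\in Z$ in any order, and match each with a nearest point $y^*\in Q$ that is not yet used. If $t$ is never used, then $|y-y^*|\le|y-t|$, so $|t-y|\ge|t-y^*|/2$. Any product of distances from $t$ to distinct other points of $Q$ is at least $1/\kappa$. Hence $\prod_{y\in W}|t-y|\ge2^{-|Z|}\kappa^{-2}$, which proves \eqref{eq:count}.

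Taking $Z=B_Q$ and using \eqref{eq:g}, \eqref{eq:zero} and \eqref{eq:count}, we find
\[
\sum_{t\in Q}g_\rho(|v(t)|)\le kc+\frac{C\kappa^2}\rho\delta\le kc+\frac{\eta\delta}2 .
\]
This proves \eqref{eq:local} if $k=0$. For $k\ge1$, let $y_0\in B_Q$ have the smallest value of $|v|$, and put $a=|v(y_0)|>M$. By \eqref{eq:g}, $\sum_{y\in B_Q}\Phi(|v(y)|)\ge kc-\ell_0e^{-a^2}/a$. So \eqref{eq:local} also holds if $\ell_0e^{-a^2}/a\le\eta\delta/2$. In the remaining case, \eqref{eq:M} gives
\begin{equation}\label{eq:tiny}
\delta\le a\delta\le32M\ell_0e^{-a^2}\le e^{-a^2/2}\le1 .
\end{equation}

Suppose first that $a\le\rho/4$. Take $Z=B_Q\setminus\{y_0\}$. By \eqref{eq:one}, \eqref{eq:count} and \eqref{eq:tiny}, all but at most $k-1$ points $t\in Q$ satisfy $|v(t)|\le\rho/4+C\kappa^2\le\rho/2$. Then \eqref{eq:g} and \eqref{eq:M} yield
\[
\sum_{t\in Q}g_\rho(|v(t)|)\le(k-1)c+\ell_0\rho e^{-\rho^2/4}\le(k-\tfrac12)c\le k\Phi(M),
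\]
which implies \eqref{eq:local}.

Suppose next that $a>\rho/4$, so that $\delta\le e^{-\rho^2/32}$. The sets $N_t=\{y\in B_Q:|y-t|<1/(2\kappa)\}$, $t\in Q$, are disjoint. For $Z=B_Q\setminus N_t$ we have $K\le C\kappa(2\kappa)^{\ell_0}\le C\rho^{\ell_0+1}$. There are three possibilities.
\begin{itemize}
\item If $N_t=\emptyset$, then $|v(t)|\le K\delta\le\rho/2$ by \eqref{eq:zero}, so $g_\rho(|v(t)|)\le Ke^{-\rho^2/4}\delta$.
\item If $N_t=\{y\}$, then $|v(t)|\le|v(y)|+2K^2\delta$ by \eqref{eq:one}. Since $g_\rho\le\Phi$ and $|v(y)|>\rho/4$, we get $g_\rho(|v(t)|)\le\Phi(|v(y)|)+2K^2e^{-\rho^2/16}\delta$.
\item If $|N_t|\ge2$, then $g_\rho(|v(t)|)\le c\le2\Phi(M)$.
\end{itemize}
For large $\rho$, each possibility gives $g_\rho(|v(t)|)\le\sum_{y\in N_t}\Phi(|v(y)|)+\eta\delta/\ell_0$. Summing over $t$ completes the proof of \eqref{eq:local}.

\emph{Step 5: summation.} We split the left side of \eqref{eq:key} into four parts. Recall that $g_\rho\le c$ and that each point of $B$ contributes at least $c-e^{-M^2}$.
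\begin{itemize}
\item The points outside $S\cup B$ contribute at least $\Phi(M)D/M\ge D/(2M)$.
\item By \eqref{eq:bad}, the sets $S\cap\Omega$, $B_0\cap\Omega$ and $B_1$ together contribute at least $(\eps c/2-e^{-M^2})|B_1|$.
\item A cluster in a good block with $|B_Q|>|Q|$, together with its $|Q|$ points of $B_0$, contributes at least $-\ell_0e^{-M^2}$. There are at most $|B_1|$ such clusters.
\item The remaining clusters, together with their sets $B_Q\subset B_0$, contribute at least $-(D+\nu(v))/(4M)$, by \eqref{eq:local} and \eqref{eq:delta}.
\end{itemize}
Adding these bounds and using \eqref{eq:M} gives \eqref{eq:key}.
\end{proof}

\subsection{Constrained formulation}

Consider \eqref{eq:con} with the data \eqref{eq:data}, minimizing over all signals on $\T$. Let $\rho^*(S)$ be the infimum of those $\rho\ge0$ for which every $x\in\X(S,\rho)$ is the unique solution. An upper bound for $\rho^*(S)$ also applies when the problem is restricted to real signals or to a grid containing $S$.

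\begin{theorem}\label{thm:main}
For every $f_c\ge1$ and every $(\eps,R)$-regular set $S$,
\[
\frac{\kappa(S)^2}{250}-1\ \le\ \rho^*(S)\ \le\ C_*(\eps,R)\,\kappa(S)^2 .
\]
The assumption $\eps>0$ is necessary: for every $f_c$, some $S$ satisfies the density condition with $\eps=0$ and $R=1$, and has $\kappa(S)=1$ and $\rho^*(S)=\infty$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\rho\ge C_*\kappa^2$ and $\nu(v)=0$. The right side of \eqref{eq:key} is positive unless $D=0$ and $B_1=\emptyset$. In that case $v$ has at most $2|S|\le2f_c$ nonzero entries, and then $v=0$ by the Vandermonde determinant. So \eqref{eq:nsp} holds, and Theorem~\ref{thm:iff} applies.

\emph{Lower bound.} We use divided differences, a standard source of lower bounds in this subject \cite{Don,DN,LZ}. For a set $V\subset\R$ of $2j+1$ points that are distinct in $\T$, define the signal
\[
\mu(y)=\prod_{y'\in V\setminus\{y\}}(y-y')^{-1},\qquad y\in V .
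\]
Let $P$ be a trigonometric polynomial on $\T$ of degree at most $f_c$. The Hermite--Genocchi formula and Bernstein's inequality give
\[
\Big|\sum_y\mu(y)P(y)\Big|\le\frac{\|P^{(2j)}\|_\infty}{(2j)!}\le\frac{(2\pi)^{2j}}{(2j)!}\|P\|_\infty\le86\|P\|_\infty .
\]
On any grid of spacing at most $1/8$, the maximum of $|P|$ is at least $(1-\pi/8)\|P\|_\infty\ge\|P\|_\infty/2$. By the Hahn--Banach theorem, there is a signal $\mu'$ on that grid with
\begin{equation}\label{eq:dual}
\nu(\mu-\mu')=0,\qquad\|\mu'\|_1\le172 .
\end{equation}
Taking real parts, we may assume that $\mu'$ is real.

We may also assume that $\kappa^2\ge250$. Let $t$ attain the maximum defining $\kappa$, and let $T=\{t'\in S:0<|t'-t|<1\}$. Take $V=\{t\}\cup T\cup(T+h)$ with small $h>0$. The signals
\[
x=\mu_{\{t\}\cup T}/250,\qquad z=(\mu'-\mu_{T+h})/250
\]
have the same data. As $h\to0$, we have $|x(t)|\to\kappa^2/250\ge1$ and $|x(t')|\to\infty$ for $t'\in T$. For small $h$, subadditivity therefore gives
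\[
J(z)\le|T|c+0.688<|T|c+0.74<J(x).
\]
For each $\rho<\kappa^2/250$, we also have $x\in\X(S,\rho)$ when $h$ is small. Hence $\rho^*(S)\ge\kappa^2/250$.

\emph{Necessity of $\eps>0$.} Let $S=\mathbb Z/\Lambda\mathbb Z$ and let $x$ be constant on $S$. Then $\hat x(k)=0$ for $0<|k|\le f_c$. The translate of $x$ by $1/2$ has the same data and the same penalty, whatever the amplitude.
\end{proof}

A set with separation $\Delta>1$ is $(1-1/\Delta,1)$-regular and has $\kappa=1$. This covers every minimum separation factor greater than $1$ in the terminology of \cite{GLQY}. If instead two spikes are within $1/16$ of each other, then $\rho^*(S)>0$. For such a support gNSP fails on $\T$ for every $\sigma$, yet ERF recovers every signal whose smallest amplitude is at least $C_*\kappa(S)^2\sigma$.

The counterpart of \cite[Theorem 3]{GLQY}, for all sparse vectors on a grid, is as follows.

\begin{corollary}
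For each $s\ge2$ there are constants $C_s,c_s>0$ with the following property. Let $f_c\ge s$ and $A=\mathcal F$. Every $s$-sparse vector whose nonzero entries have modulus at least $C_s\sigma\,\SRF^{2s-2}$ is the unique solution of \eqref{eq:con}. If $\SRF\ge C_s$, this statement is false with $c_s$ in place of $C_s$.
\end{corollary}

\begin{proof}
A nonempty set of at most $s$ grid points is $(\frac1{s+1},s)$-regular and has $\kappa\le\SRF^{s-1}$. This gives the first claim. For the second, let $V=\{i/\SRF:0\le i\le2s-2\}$, and let $V_0$ and $V_1$ consist of the points with even and odd $i$. For $\SRF\ge8$, take $\mu'$ in \eqref{eq:dual} on the given grid. Put $x=\mu_{V_0}/250$ and $z=(\mu'-\mu_{V_1})/250$. The $s$ nonzero entries of $x$ have modulus at least $\SRF^{2s-2}/(250(2s-2)!)$. So $J(x)\to sc$ as $\SRF\to\infty$, while $J(z)\le(s-1)c+0.688<sc$.
\end{proof}

\subsection{Unconstrained formulation}

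For noisy data $b=\mathcal Fx+e$ on the grid, the model of \cite{GLQY} is
\begin{equation}\label{eq:uncon}
\min_z\ \lambda J_\sigma(z)+\tfrac12\|\mathcal Fz-b\|_2^2 .
\end{equation}

\begin{theorem}\label{thm:noise}
There is $C=C(\eps,R)$ with the following property. Let $S$ be an $(\eps,R)$-regular subset of the grid whose clusters have at most $\ell$ points, and let $x\in\X(S,C_*\kappa(S)^2)$. Suppose that $\sqrt N\|e\|_2\le\xi$, where $0<\xi\le\sigma/C$, and put $\lambda=\xi/N$. Then every $z$ whose objective value in \eqref{eq:uncon} is at most that of $x$ satisfies
\[
\|z-x\|_1\le C\,\SRF^{2\ell-1}\,\xi .
\]
\end{theorem}

\begin{proof}
Put $v=z-x$ and $\nu=\nu(v)=\sqrt N\|\mathcal Fv\|_2$. Comparing objective values gives $J(z)-J(x)\le\nu-\nu^2/(2\xi)$. By \eqref{eq:min} and \eqref{eq:key},
\[
\frac D{4M}+\frac{\eps c}4|B_1|\le2\nu-\frac{\nu^2}{2\xi}\le2\xi .
\]
Thus $\nu\le4\xi$ and $D\le8M\xi$. If $\xi<\eps c/8$, then also $B_1=\emptyset$. In that case all blocks are good, the intervals $U_Q$ cover $S\cup B$, and $|Q\cup B_Q|\le2\ell$ for each cluster.

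For $t\in Q\cup B_Q$, apply \eqref{eq:test} with $W=(Q\cup B_Q)\setminus\{t\}$. The intervals $U_Q$ are at least $1/2$ apart, so only the term at $t$ remains. Grid points are at least $1/\SRF$ apart, and hence $|v(t)|\le C\,\SRF^{2\ell-1}\delta_Q$. Sum over $t$ and $Q$ using \eqref{eq:delta}, and add $D$.
\end{proof}

No estimator has a smaller exponent under these hypotheses, by the usual two-point argument. Fix $f_c\ge\ell$, $\xi$ and $\sigma=C\xi$. Let $x$ and $x'$ be the positive and negative parts of the signal with values $(-1)^i\binom{2\ell-1}i\alpha$ at the points $i/\SRF$, $0\le i<2\ell$, where
\[
\alpha=\frac{\xi}{\sqrt{2f_c+1}}\Big(\frac{\SRF}{2\pi}\Big)^{2\ell-1}.
\]
Each Fourier coefficient of $x-x'$ with $|k|\le f_c$ has modulus at most $\alpha(2\pi/\SRF)^{2\ell-1}$, so $\nu(x-x')\le\xi$. Both supports are $(\frac1{\ell+1},\ell)$-regular with $\kappa^2\le\SRF^{2\ell-2}$. For large $N$, both signals therefore satisfy the hypotheses with the same data $b=\mathcal Fx$, although $\|x-x'\|_1\ge\alpha$.

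\section{Conclusions and future works}\label{sec:concl}

The ratio of the smallest amplitude to $\sigma$ governs exact recovery by ERF, and gNSP describes only the case where this ratio is zero. For low-pass data on regular supports, $1+\rho^*(S)$ has order $\kappa(S)^2$. With noise, any $\sigma$ between a constant multiple of the noise level and a constant multiple of the smallest amplitude divided by $\kappa(S)^2$ gives the optimal power of the super-resolution factor.

Our constant $C_*(\eps,R)$ is not explicit, and its growth as $\eps\to0$ or $R\to\infty$ remains to be determined. We also do not know when the reweighted $L_1$ iteration of \cite{GLQY} reaches the global minimizer in this regime, or what the correct density condition is in higher dimensions.

\end{document}
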